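# Imputation Scores without Masking: Sharp Sample Sizes for Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Näf, Spohn, Michel and Meinshausen proposed ranking imputations without masking observed values, and gave a population score that puts the true distribution first. How many rows does such a ranking need? We answer this for categorical data with a fully observed $k$-level covariate and a fixed set of at least two incomplete variables, assuming that the probability of a complete row is bounded below. The task is to rank the ideal imputation above a fixed competitor at a small fixed total variation distance, using a fixed number of imputations. For scores that are computed on each imputed data set and then averaged, as theirs is, the optimal sample size has order $k^{2/3}$ under MCAR, $k^{4/5}$ under the condition of their propriety result, and $k^{6/7}$ under general MAR. For scores that use two or more imputations jointly, the orders are $k^{2/3}$, $k^{2/3}$ and $k^{4/5}$. The lower bounds cover every score of the given form. They are attained by explicit scores that are strictly proper in finite samples. When incomplete rows are rare enough, a direct comparison of the two candidates needs only $k^{2/3}$ rows under MAR, and so beats every score by a power of $k$.

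**Keywords:** Ranking, Missing at Random, Proper Scores, Sample Complexity, Maximal Correlation.

## 1. Introduction

An analyst with incomplete data must choose an imputation method without seeing the values to be imputed. The usual remedy is to hide some observed values and check how well they are recovered. This changes the missingness mechanism, and with squared error it rewards conditional means over draws from the correct conditional distribution.

Näf, Spohn, Michel and Meinshausen (2023), henceforth NSMM, introduced Imputation Scores (I-Scores) as an alternative. Their density ratio (DR) I-Score hides nothing. It is estimated on each imputed data set, and the estimates are averaged. NSMM prove that the population score is largest at the true distribution under a condition that they identify with *missing at random* (MAR). Näf, Scornet and Josse (2024) showed that this condition, now called CIMAR, is strictly stronger than MAR. It contains *missing completely at random* (MCAR).

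Propriety of a population score does not say how well a sample can rank. We determine the best performance that any score can have without masking. Our data are categorical, with a fully observed covariate that has $k$ levels. The candidates are fixed, one of them is ideal, and each supplies a fixed number of imputations. Under a positivity assumption and for a small fixed distance between the candidates, the number of rows needed has the following order.

| Mechanism | Averaged scores | Joint scores | Direct comparisons |
|---|---|---|---|
| MCAR | $k^{2/3}$ | $k^{2/3}$ | $k^{2/3}$ |
| CIMAR | $k^{4/5}$ | $k^{2/3}$ | $k^{2/3}$ |
| MAR | $k^{6/7}$ | $k^{4/5}$ | $k^{2/3}$, if incomplete rows are rare enough |

The last two columns use at least two imputations. Theorem 4.1 also gives the sharp dependence on the distance.

The table has three consequences.

- Averaging over imputed data sets loses a power of $k$ under the assumption of NSMM, whatever classifier or projections are used. Two imputations used jointly remove this loss.
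- CIMAR and MAR have different exponents, even when the missing fraction is arbitrarily small.
- Under MAR with few incomplete rows, assigning a separate number to each candidate is itself suboptimal.

Section 2 fixes notation and Section 3 gives an example. Section 4 states the results, Section 5 comments on their use, and Section 6 describes related work. Section 7 lists what remains open. The Appendix contains the proofs.

## 2. Notation

A full row is $(W,Y)$. The covariate $W\in\{1,\dots,k\}$ is always observed. Its levels, called *strata*, have arbitrary unknown probabilities $\nu_w$. It may encode several covariates: $d$ binary ones give $k=2^d$. The vector $Y$ takes values in $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_q$, where $q\ge2$ and each factor is finite with at least two elements. Put $L=|\mathcal Y|$. The missingness pattern $M\in\{0,1\}^q$ has law $P^M$, and $M=\mathbf 0$ denotes a complete row.

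We record an observed row as $(W,E)$, where $E\subseteq\mathcal Y$ is the set of values that agree with the observed entries. For two binary variables, $(\mathtt{NA},1)$ is recorded as $\{(0,1),(1,1)\}$. A complete row gives a singleton, and each possible set $e$ determines its pattern $m(e)$. For a function $g$ on $\mathcal Y$, write $g(e)=\sum_{y\in e}g(y)$. Sums without indices run over all pairs $(y,e)$ with $y\in e$.

The following quantities depend on the stratum, whose index we usually omit. Let $p$ be the law of $Y$. We assume **MAR with positivity**: there are numbers $\pi_e\ge0$ such that, for every $y$,

$$
\mathbb P(Y=y,E=e\mid W=w)=\pi_e\,p(y)\quad(e\ni y),\qquad \sum_{e\ni y}\pi_e=1,\qquad \pi_{\{y\}}\ge\delta .
$$

Write $P_e=\pi_ep(e)$ for the probability of observing $e$, and $f(y)=P_{\{y\}}$ for the mass of complete rows. Then $f(e)\ge\delta p(e)\ge\delta P_e$. We consider two subclasses.

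- **MCAR:** $\pi_e=P^M(m(e))$ in every stratum.
- **CIMAR:** the hypothesis of Proposition 4.1 of NSMM holds for the projection onto all variables. That is, for any patterns $m,m'$ that occur, the law of the entries missing under $m$, given those observed under $m$, is unchanged by conditioning on $M=m'$.

CIMAR holds whenever the mechanism depends on $W$ only. Taking $m'=\mathbf 0$ gives the only consequence that we use:

$$
f(y)=f(e)\,p(y)/p(e)\qquad\text{if } y\in e,\ P_e>0. \tag{2.1}
$$

An *imputer* $K$ specifies a law $K_e$ on $e$ for every stratum and every $e$. Set

$$
h_e(y)=P_eK_e(y),\qquad \bar h(y)=\sum_{e\ni y}h_e(y).
$$

Thus $\bar h$ is the law of a completed row. The *ideal* imputer is $K^*_e(y)=p(y)/p(e)$, for which $h^*_e(y)=\pi_ep(y)$ and $\bar h^*=p$. With $D=h-h^*$, define

$$
\Delta_w=\tfrac12\|D\|_1=\tfrac12\sum|D_e(y)|,\qquad \Delta(K)=\sum_w\nu_w\Delta_w .
$$

This is the total variation distance between the laws of an imputed row and a true row, each together with its pattern.

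## 3. Motivating Example

Suppose that one variable with values $\pm1$ is missing with a probability $\pi$ that depends on the stratum. Its true mean in a stratum is $a$, and the imputer draws values with mean $b$. Take an observed value $y$ and two independent imputed values $z,z'$ from the same stratum. Then

$$
\mathbb E[2yz-zz']=a^2-(a-b)^2,
$$

so this statistic is a proper score. With one imputed data set it requires three rows of a stratum: one complete and two incomplete. With two imputed data sets, two rows suffice. When most strata are nearly empty, pairs are far more common than triples.

Under MCAR, the terms $yz$ and $zz'$ can be estimated from different pairs of rows, because their weights are the same in all strata. This fails once $\pi$ varies. Fix $0<t\le1/2$ and let a stratum have one of two types, with a fair random sign.

| Probability | $\pi$ | $(a,b)$ |
|---|---|---|
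| $3/7$ | $1/2$ | $\pm(t,0)$ |
| $4/7$ | $1/4$ | $\pm(t,2t)$ |

The law of two rows, each imputed once, depends on $b$ only through $\mathbb E[\pi(1-\pi)ab]$ and $\mathbb E[\pi^2b^2]$. Both equal $3t^2/14$, and both keep this value when $b$ is replaced by $a$. The imputer is wrong in every stratum, yet its imputed pairs have exactly the law of true pairs.

With two incomplete variables under MAR, the same can happen for triples. The number of rows needed to expose an error determines the exponent.

## 4. Scores for Imputations

### 4.1 Sample scores and their sample complexity

Let $O$ be an incomplete data set of $n$ i.i.d. rows. Two imputers, $K^*$ and $K$, are fixed before $O$ is drawn. Each completes $O$ a total of $N$ times, independently across rows, repetitions and imputers. Denote the completed data sets of one imputer by $Z^1,\dots,Z^N$.

**Definition 4.1 (Ranking procedures).**

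- An *averaged score* assigns to each imputer the number $N^{-1}\sum_j s(O,Z^j)$.
- A *joint score* assigns to each imputer the number $s(O,Z^1,\dots,Z^N)$.
- A *comparison* sees $O$ and the imputations of both imputers, in unknown order, and names one of them.

Here $s$ is any real-valued function. It may be randomized, with a seed that is either shared or drawn afresh for each evaluation.

The estimator of the DR I-Score, equation (5.1) of NSMM, is an averaged score.

**Definition 4.2 (Sample complexity).** Fix a class of mechanisms and a type of procedure. Let $n^*(k,\varepsilon)$ be the least $n$ for which some procedure ranks $K^*$ strictly first with probability at least $0.9$, for every law in the class and every $K$ with $\Delta(K)\ge\varepsilon$.

**Theorem 4.1.** *Fix $\mathcal Y$, $\delta\in(0,1)$ and $N$, with $N\ge2$ for joint scores and comparisons. Define the order $r$ by the following table. For the starred entry, assume also that $\delta>1-2/L$.*

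| | Averaged | Joint | Comparison |
|---|---|---|---|
| MCAR | 2 | 2 | 2 |
| CIMAR | 3 | 2 | 2 |
| MAR | 4 | 3 | 2* |

*There are $c,C,\varepsilon_0>0$, depending only on $\mathcal Y,\delta,N$, such that for all $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-2r}$,*

$$
c\,n_r\le n^*(k,\varepsilon)\le C\,n_r,\qquad n_r=k^{\frac{2r-2}{2r-1}}\,\varepsilon^{-\frac{2r}{2r-1}} .
$$

The three rates are $n_2=k^{2/3}\varepsilon^{-4/3}$, $n_3=k^{4/5}\varepsilon^{-6/5}$ and $n_4=k^{6/7}\varepsilon^{-8/7}$. For two binary variables, the starred condition is $\delta>1/2$. The lower bounds hold for every $\delta<1$, so they do not rely on heavy missingness.

### 4.2 Scores that attain the rates

In each stratum, consider the following functions of the imputer.

$$
\begin{aligned}
&\text{MCAR:}&F_1&=\sum\big\{2P^M(m(e))f(y)h_e(y)-P^M(\mathbf 0)h_e(y)^2\big\},\\
&\text{CIMAR, averaged:}&F_2&=\sum\big\{2P_ef(y)h_e(y)-f(e)h_e(y)^2\big\},\\
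&\text{CIMAR, joint:}&F_3&=\sum\big\{2f(y)h_e(y)-f(e)P_eK_e(y)^2\big\},\\
&\text{MAR, averaged:}&F_4&=-\sum\big\{\bar h(e)h_e(y)-P_e\bar h(y)\big\}^2,\\
&\text{MAR, joint:}&F_5&=-\sum P_e\big\{\bar h(e)K_e(y)-\bar h(y)\big\}^2 .
\end{aligned}
$$

Each of $P_e$, $f(y)$, $f(e)$, $h_e(y)$, $\bar h(y)$ and $\bar h(e)$ is the probability of an event concerning one row, imputed once. Likewise, $P_eK_e(y)^2$ is the probability of an event concerning one row, imputed twice. After expansion, every term is a product of $r$ such probabilities, with $r$ as in Theorem 4.1.

Replace these $r$ factors by the corresponding indicators for $r$ distinct rows. Let $U_w$ be the average of the resulting expression over all ordered $r$-tuples of distinct rows in stratum $w$. Put $U_w=0$ if the stratum has $n_w<r$ rows. The score is

$$
\widehat S=\sum_w n_wU_w. \tag{4.1}
$$

For $F_1,F_2,F_4$, we average (4.1) over the $N$ imputed data sets. For $F_1$, we replace $P^M$ by the pattern frequencies of the first $\lfloor n/2\rfloor$ rows and compute (4.1) from the other rows.

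For the comparison under MAR, define

$$
T(K;K')=\sum P_e\{K_e(y)-K'_e(y)\}\{\bar h(e)K_e(y)-\bar h(y)\},
$$

where $\bar h$ belongs to $K$. Every term is a product of two one-row probabilities, so the same recipe gives a statistic $\widehat T$ with $r=2$. We prefer $K$ to $K'$ if $\widehat T(K;K')<\widehat T(K';K)$.

**Proposition 4.2.** *Let $n\ge4$, and let $k$ and $K$ be arbitrary. Let $G=\widehat S(K^*)-\widehat S(K)$ for one of the five scores, under its class of mechanisms. Alternatively, let $G=\widehat T(K;K^*)-\widehat T(K^*;K)$ under MAR with $\delta>1-2/L$. Then, for some $c=c(\mathcal Y,\delta)>0$,*

$$
\mathbb E G\ge c\,n\,\Delta(K)^r\min(1,n/k)^{r-1},\qquad
\mathbb P(G\le0)\le\exp\big\{-c\,n\,\Delta(K)^{2r}\min(1,n/k)^{2r-2}\big\}.
$$

In particular, the expected value of each of the five scores is a strictly proper I-Score for every $n\ge4$. For $F_4$ and $F_5$, this holds under every MAR mechanism with positivity, monotone or not.

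### 4.3 No proper score has lower order

The lower bounds use two small models for a stratum, with parameter $\theta$.

*Segment model (MCAR and CIMAR).* The law $p$ is supported on two points $y_0,y_1$ that differ in one coordinate, and $g=p(y_0)$. That coordinate is missing with probability $\pi\in(0,1-\delta)$, independently of $Y$, and nothing else is missing. Here $\theta=(g,\pi)$. For the entries with $r=2$, we fix $\pi=(1-\delta)/2$. The imputer draws $y_0$ with probability $\kappa$, and $y_1$ otherwise. The ideal value is $\kappa^*=g$.

*Square model (MAR).* The law $p$ is supported on the corners $y_0,\dots,y_3$ of a square in the first two coordinates, listed cyclically with indices modulo 4. Let $e_i$ be the observation with one missing entry that contains $y_i$ and $y_{i+1}$. Write $p_i=p(y_i)$ and $\pi_i=\pi_{e_i}\in(0,(1-\delta)/2)$, and set $\pi_e=0$ for all other non-singletons. Here $\theta=(p_i,\pi_i)_i$. The observed probabilities are

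$$
P_i=\pi_i(p_i+p_{i+1}),\qquad f_i=p_i(1-\pi_i-\pi_{i-1}). \tag{4.2}
$$

Given $e_i$, the imputer draws $y_i$ with probability $\kappa_i$, and $y_{i+1}$ otherwise. The ideal value is $\kappa_i^*=p_i/(p_i+p_{i+1})$.

For $0<\eta\le1/4$, let $\mathcal U_\eta$ be the open set of $(\theta,\kappa)$ for which all coordinates of $\kappa$ and $\kappa^*(\theta)$ lie in $(\frac12-\eta,\frac12+\eta)$. A *block* is one imputed data set for averaged scores, and all $N$ imputed data sets of an imputer for joint scores. Let $\Phi(\theta,\kappa)$ be the probability vector of $r-1$ rows of the stratum together with one block of their imputations.

**Proposition 4.3.** *Consider an entry of Theorem 4.1 with $r\ge3$. Let $F(\theta,\kappa)$ be a linear functional of $\Phi(\theta,\kappa)$. If $F(\theta,\kappa)\le F(\theta,\kappa^*(\theta))$ throughout $\mathcal U_\eta$, then $F$ does not depend on $\kappa$.*

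In these models, a proper score on $r-1$ rows therefore ties all imputers. The reason is that the gradient of $F$ in $\kappa$ must vanish at the ideal imputer for every mechanism. In the square model there are nonzero vector fields of the permitted degree with this property, but none is a gradient. A comparison does not have to come from a gradient, which is why $T$ can have lower order.

Convex duality turns Proposition 4.3 into an example like that of Section 3.

**Lemma 4.4.** *For every entry in the first two columns of Theorem 4.1 and every $\eta$, there is a finitely supported probability measure $\mu$ on $\mathcal U_\eta$ with*

$$
\int\Phi(\theta,\kappa)\,d\mu=\int\Phi(\theta,\kappa^*(\theta))\,d\mu,\qquad \tau:=\int\Delta_w\,d\mu>0 .
$$

This matches the law of each block separately, which is not yet enough. Two identically distributed scores can be coupled so that one almost always exceeds the other. The Appendix rules this out by showing that all blocks are nearly independent given the observed data, uniformly in the sample size.

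## 5. Practical Aspects

The statistics (4.1) depend only on counts within strata and have no tuning parameters. For fixed $\mathcal Y$, they can be computed in linear time once the rows are grouped. By Proposition 4.2 and a union bound, ranking the ideal imputer above $\ell\ge2$ competitors costs at most a factor of order $\log\ell$ in sample size. The constants have not been optimized, and our bounds on them for $F_4$ and $F_5$ are exponential in $L$.

The guarantees treat imputers as fixed, as does the population theory of NSMM. In applications, this means fitting them on rows that are not used for scoring.

The dependence on $k$ is the price of not masking. Suppose that the mechanism depends on $W$ only. Mask each complete row with every pattern, impute twice, and apply the unbiased two-draw Brier score. In each stratum, the expected advantage of $K^*$ is

$$
\sum f(e)\{K_e(y)-K_e^*(y)\}^2\ge\delta\sum D_e(y)^2 .
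$$

By Hoeffding's inequality, $O(\varepsilon^{-4})$ rows then suffice for every $k$.

## 6. Further Related Work

The first related line of work concerns the selection of imputations. Näf, Grzesiak and Scornet (2025) introduce the energy-I-Score. It masks values, uses several imputations jointly, and is proper at the population level under MAR with a further condition. Yang, Suen and Chen (2025) also study masking criteria. We know of no earlier sample complexity bounds for ranking without masking. The functions $F_4$ and $F_5$ penalize departures from the familiar self-consistency equations for MAR data; see Gill, van der Laan and Robins (1997).

The second line is distribution testing, and the closest work is Canonne, Diakonikolas, Kane and Stewart (2018). Their sample complexity for testing conditional independence given a $k$-level variable equals $n_4$ when $k\ge\varepsilon^{-8}$. We borrow from them the use of unbiased polynomial statistics within strata, and the device of hiding informative light strata among heavy ones. That device also appears in Valiant (2011) and Diakonikolas and Kane (2016). The rate $n_2$ is that of two-sample testing (Chan et al., 2014). Gerber and Polyanskiy (2022) study the related problem of choosing between two samplers.

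The entries with $r=2$ under MCAR are close to these results, and $F_4$ is close to the statistic of Canonne et al. Their lower bounds do not transfer, however, because ranking can be easier than testing. In the segment model, checking one imputed data set is a conditional independence problem, yet ranking has order three. The new steps are Proposition 4.3, the passage from matched blocks to arbitrary scores, and the resulting separations.

The third line concerns scores computed from draws. The two-draw Brier score underlying $F_3$ is a fair score in the sense of Ferro (2014). Frongillo, Kimpara and Waggoner (2022) show that, for fully observed discrete data, proper losses computed from finitely many draws have polynomial expectations, whose degree determines the number of draws. Here the unknown mechanism raises the least possible degree.

## 7. Discussion

Theorem 4.1 determines how far scores without masking can be improved in the categorical model. Its lower bounds also apply to every larger model. The upper bounds require a fixed set $\mathcal Y$ and an ideal imputer among the candidates.

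Three cases remain open. For comparisons under MAR with $\delta\le1-2/L$, we know only that the sample size lies between $n_2$ and $n_3$, up to constants. We have not determined the rates when the mechanism is known to be monotone with three or more patterns. Finally, the theorem does not cover a number of imputations that grows with $k$.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Proof of Proposition 4.2

Put $u=\bar h-p=\sum_eD_e$. Define $\rho_e(y)=h_e(y)-P_e\bar h(y)/\bar h(e)$ if $P_e>0$, and $\rho_e=0$ otherwise. Note that $|D_e(y)|\le P_e$ and $|\rho_e(y)|\le P_e\le\bar h(e)$.

**Lemma A.1.** *Under MAR with positivity, $\|D\|_1\le C(\mathcal Y,\delta)\|\rho\|_1$.*

*Proof.* Since $\bar h\ge\delta p$, the vector $u$ is supported on $S=\{\bar h>0\}$. Define a matrix on $S\times S$ by

$$
A(y,y')=\sum_{e\ni y,y'}\pi_e\,\bar h(y)/\bar h(e).
$$

Its entries lie in $[0,1]$, and

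$$
(Au)(y)=\bar h(y)-\sum_{e\ni y}P_e\bar h(y)/\bar h(e)=\sum_{e\ni y}\rho_e(y).
$$

The similar matrix $\bar h(y)^{-1/2}A(y,y')\bar h(y')^{1/2}$ is a sum over $e$ of positive semidefinite matrices. The singletons contribute at least $\delta I$. Hence $\det A\ge\delta^L$, and Cramer's rule gives $\|u\|_1\le C\|\rho\|_1$. For $P_e>0$,

$$
D_e(y)=\rho_e(y)+\pi_e\{u(y)-u(e)\bar h(y)/\bar h(e)\}.
$$

Summing gives $\|D\|_1\le\|\rho\|_1+2\|u\|_1$. ∎

**The gap in one stratum.** Write $\Gamma_i=F_i(K^*)-F_i(K)$. Under MCAR, $P^M(m(e))f(y)=P^M(\mathbf 0)h^*_e(y)$. Under CIMAR, we have (2.1). Completing squares gives

$$
\begin{aligned}
\Gamma_1&=P^M(\mathbf 0)\sum D_e(y)^2\ge\delta\sum D_e(y)^2,\\
\Gamma_2&=\sum f(e)D_e(y)^2\ge\delta\sum|D_e(y)|^3,\\
\Gamma_3&=\sum f(e)P_e\{K_e(y)-K_e^*(y)\}^2\ge\delta\sum D_e(y)^2 .
\end{aligned}
$$

Under MAR, $F_4(K^*)=F_5(K^*)=0$. Summing over $P_e>0$,

$$
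\Gamma_4=\sum\bar h(e)^2\rho_e(y)^2\ge\sum\rho_e(y)^4,\qquad
\Gamma_5=\sum\frac{\bar h(e)^2\rho_e(y)^2}{P_e}\ge\sum|\rho_e(y)|^3 .
$$

The number of terms depends only on $\mathcal Y$. By Lemma A.1, each of the five gaps is therefore at least $c\Delta_w^r$.

For the comparison, $T(K^*;K)=0$. Again summing over $P_e>0$,

$$
T(K;K^*)=\sum\frac{D_e(y)^2}{\pi_e}+\sum D_e(y)\{u(e)K_e(y)-u(y)\}.
$$

The expression in braces is a linear combination of the entries of $u$, with coefficients in an interval of length one. As $u$ sums to zero, its absolute value is at most $\|u\|_1/2\le\|D\|_1/2$. Also, $D_e=0$ for singletons, and the sum of $\pi_e$ over the remaining pairs $(y,e)$ is at most $L(1-\delta)$. By Cauchy–Schwarz,

$$
T(K;K^*)\ge\Big\{\frac1{L(1-\delta)}-\frac12\Big\}\|D\|_1^2\ge c\Delta_w^2 .
$$

**Summing over strata.** We have

$$
\mathbb E[n_w\mathbf 1\{n_w\ge r\}]=n\nu_w\,\mathbb P\{\mathrm{Bin}(n-1,\nu_w)\ge r-1\}\ge c\min\{n\nu_w,(n\nu_w)^r\}.
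$$

For the inequality, split the $n-1$ trials into $r-1$ groups of size at least $n/(2r)$ and require a success in each. Since $U_w$ is unbiased given $n_w\ge r$,

$$
\mathbb EG\ge c\sum_w\min\{n\nu_w,(n\nu_w)^r\}\Delta_w^r .
$$

If the strata with $n\nu_w\ge1$ contribute at least half of $\Delta=\Delta(K)$, Jensen's inequality bounds the sum below by $n(\Delta/2)^r$. Otherwise, Hölder's inequality bounds it below by $k^{1-r}(n\Delta/2)^r$. This proves the first claim. For $F_1$, apply the argument to the second half of the rows, noting that $F_1$ is linear in $P^M$.

**Concentration.** The summands of $U_w$ are bounded by a constant. Suppose that one row is removed from a stratum with $n_w\ge r$. Let $U'_w$ be the new average, and let $V$ be the average over tuples containing the removed row. Then

$$
n_wU_w-(n_w-1)U_w'=rV-(r-1)U_w' .
$$

Thus replacing one row, with all its imputations, changes $G$ by at most $C$. For $F_1$, a row of the first half changes the frequencies by $O(1/n)$, so the same bound holds. McDiarmid's (1989) inequality gives $\mathbb P(G\le0)\le\exp\{-2(\mathbb EG)^2/(nC^2)\}$. ∎

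### A.2 Proof of Proposition 4.3

Since $\kappa^*(\theta)$ is an interior maximizer, $\nabla_\kappa F=0$ there.

**CIMAR, averaged: two rows, one imputation.** Here $F$ is a polynomial of degree at most two in $\pi$, $(1-\pi)g$ and $\pi\kappa$. Its derivative in the third argument is affine in these three arguments and vanishes when $\kappa=g$. The functions $1$, $\pi$, $(1-\pi)g$ and $\pi g$ are linearly independent on any open set. Hence this derivative is identically zero.

**MAR, joint: two rows, $N$ imputations.** There are polynomials $\phi_{ij},\psi_{ij}$ such that

$$
F=F_0(\theta)+\sum_{i,j}P_if_j\,\phi_{ij}(\kappa_i)+\sum_{i\le j}P_iP_j\,\psi_{ij}.
$$

Here $\psi_{ij}=\psi_{ji}$ depends only on $\kappa_i$ and $\kappa_j$. Write $\partial_i=\partial/\partial\kappa_i$. After division by $P_i$, stationarity reads

$$
\sum_jf_j\phi_{ij}'(\kappa_i)+\sum_jP_j\,\partial_i\psi_{ij}=0\qquad\text{at }\kappa=\kappa^*(p).
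$$

By (4.2), the left side is affine in $\pi$. Its constant term and the coefficient of each $\pi_j$ must vanish. At $\kappa=\kappa^*(p)$, this gives

$$
\sum_jp_j\phi'_{ij}(\kappa_i)=0, \tag{A.1}
$$

$$
\partial_i\psi_{ij}=\kappa_j\phi'_{ij}(\kappa_i)+(1-\kappa_j)\phi'_{i,j+1}(\kappa_i). \tag{A.2}
$$

Any two coordinates of $\kappa^*(p)$ range over an open subset of the plane, so (A.2) is a polynomial identity.

Equation (A.1) is homogeneous in $p$, so we may vary $p_{i+2}$ and $p_{i+3}$ while keeping $p_i,p_{i+1}$ fixed. This yields $\phi'_{i,i+2}=\phi'_{i,i+3}=0$ and $s\phi'_{ii}(s)+(1-s)\phi'_{i,i+1}(s)=0$. With the polynomial $\ell_i=\phi'_{ii}-\phi'_{i,i+1}$, we obtain

$$
\phi'_{ii}(s)=(1-s)\ell_i(s),\qquad \phi'_{i,i+1}(s)=-s\,\ell_i(s).
$$

Put $(s,t)=(\kappa_i,\kappa_{i+1})$. Applying (A.2) to the pairs $(i,i+1)$ and $(i+1,i)$ gives

$$
\partial_s\psi_{i,i+1}=-st\,\ell_i(s),\qquad \partial_t\psi_{i,i+1}=(1-s)(1-t)\ell_{i+1}(t).
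$$

Equality of the mixed derivatives requires $s\ell_i(s)=(1-t)\ell_{i+1}(t)$ for all $s,t$. Setting $t=1$ gives $\ell_i=0$. Thus all $\phi'_{ij}$ vanish, and by (A.2) so do all $\partial_i\psi_{ij}$.

**MAR, averaged: three rows, one imputation.** Put $a_i=P_i\kappa_i$ and $b_i=P_i(1-\kappa_i)$. Then $F$ is a cubic form in the twelve variables $(f,a,b)$. Now let $\partial_i$ denote the directional derivative $\partial/\partial a_i-\partial/\partial b_i$ at fixed $f$, so that $\partial F/\partial\kappa_i=P_i\partial_iF$.

Use the linear coordinates $(x,a,b)$, where $x_j=f_j+a_j+b_{j-1}$. The quadratic form $\partial_iF$ vanishes at the ideal points

$$
x_j=p_j,\qquad a_j=\pi_jp_j,\qquad b_j=\pi_jp_{j+1}.
$$

By homogeneity, it does so for $(p,\pi)$ in an open subset of $\mathbb R^8$, and hence for all $(p,\pi)$. Its parts of degree $0$, $1$ and $2$ in $(a,b)$ have different degrees in $\pi$, so each vanishes after this substitution.

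- The part of degree zero is therefore zero.
- The part of degree two is zero, because distinct quadratic monomials in $(a,b)$ become distinct monomials in $(p,\pi)$.
- The part of degree one is $\sum_j\{a_j\ell_j(x)+b_j\ell'_j(x)\}$, for linear forms satisfying $p_j\ell_j(p)+p_{j+1}\ell'_j(p)=0$.

Consequently, there are constants $\gamma_{ij}$ with

$$
\partial_iF=\sum_j\gamma_{ij}R_j,\qquad R_j=a_jx_{j+1}-b_jx_j .
$$

We have $\partial_lx_j=\mathbf 1\{j=l\}-\mathbf 1\{j=l+1\}$, and so

$$
\partial_lR_j=\mathbf 1\{j=l\}(x_j+x_{j+1})+a_j\,\partial_lx_{j+1}-b_j\,\partial_lx_j .
$$

Compare the terms in $x$ in the identity $\partial_l\partial_iF=\partial_i\partial_lF$. They give

$$
\gamma_{il}(x_l+x_{l+1})=\gamma_{li}(x_i+x_{i+1}),
$$

so $\gamma_{il}=0$ for $i\ne l$. For $l=i+1$, the identity then becomes $\gamma_{ii}a_i=\gamma_{i+1,i+1}b_{i+1}$. Hence $\gamma=0$. ∎

### A.3 Proof of Lemma 4.4

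For $r=2$, let $(g,\kappa)$ equal $(\frac{1+\eta}2,\frac{1-\eta}2)$ or its reversal, each with probability $1/2$. A complete row has nothing to impute. Given an incomplete row, $(g,\kappa)$ is exchangeable because $\pi$ is fixed. This proves the claim. It also shows that the law of one row with the imputations of both imputers is invariant under swapping the imputers.

For $r\ge3$, let $\mathcal C$ be the convex hull of the vectors $\Phi(\theta,\kappa)-\Phi(\theta,\kappa^*(\theta))$ over $\mathcal U_\eta$. It contains $0$. If $0$ were not in its relative interior, the supporting hyperplane theorem would give a linear functional that is nonpositive on $\mathcal C$ and not identically zero there. This contradicts Proposition 4.3.

Choose a generating vector $v$ from a point with $\kappa\ne\kappa^*(\theta)$. Then $-tv\in\mathcal C$ for some $t>0$. Hence $0$ is a finite convex combination of generating vectors with positive weight on that point. The weights define $\mu$. ∎

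### A.4 Nearly independent scores

The *maximal correlation* of two random elements is the supremum of the correlations between square-integrable functions of them. We use the following result of Witsenhausen (1975). If the pairs $(A_w,B_w)$ are independent, then the maximal correlation of $(A_w)_w$ and $(B_w)_w$ is the largest of the maximal correlations of the pairs.

**Lemma A.2.** *Let $J$ be even, and let $V_1,\dots,V_J$ be identically distributed real random variables. Suppose that each has maximal correlation at most $\xi$ with the vector of the others. Then, for every integer $Q\ge1$,*

$$
\mathbb P\Big(\sum_{i\le J/2}V_i>\sum_{i>J/2}V_i\Big)\le\frac12+\frac JQ+JQ^J\xi .
$$

*Proof.* Let $\chi$ be the common quantile function. Using independent randomization at atoms, write $V_i=\chi(T_i)$ with $T_i$ uniform on $(0,1)$. The bound on maximal correlation carries over to the $T_i$.

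Divide $(0,1)^J$ into $Q^J$ equal cubes. By induction on the coordinates, each cube has probability at most $Q^{-J}+J\xi$.

The event in question is $\{T\in\mathcal A\}$ for a set $\mathcal A$ of volume at most $1/2$, by symmetry. This set is increasing in the first $J/2$ coordinates and decreasing in the others. If a cube meets $\mathcal A$, then its neighbour in the direction $(1,\dots,1,-1,\dots,-1)$ lies inside $\mathcal A$, provided that neighbour exists. At most $JQ^{J-1}$ cubes have no such neighbour. So at most $Q^J/2+JQ^{J-1}$ cubes meet $\mathcal A$. Summing their probabilities proves the claim. ∎

### A.5 Proof of Theorem 4.1

The assumption $k\ge\varepsilon^{-2r}$ gives $\varepsilon^{-2r}\le n_r\le k$. For $\Delta(K)\ge\varepsilon$, the error probability in Proposition 4.2 is at most

$$
\exp\big[-c\min\{n\varepsilon^{2r},(n/n_r)^{2r-1}\}\big].
$$

This proves the upper bounds, since a joint score also defines a comparison.

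For the lower bounds, first consider scores. Let $J$ be the total number of blocks, so that $J=2N$ for averaged scores and $J=2$ for joint scores. Put

$$
Q=20J,\qquad \xi=\Big(\frac{1+2\eta}{1-2\eta}\Big)^{6N}-1,
$$

and fix $\eta\le1/4$ so small that $JQ^J\xi\le0.05$. Take $\mu$ and $\tau$ from Lemma 4.4, and put $\beta=12/\tau$.

Let $n=\lfloor c_0n_r\rfloor$, where $c_0\le1/4$ is chosen in Step 2. Then choose $\varepsilon_0\le1/(2\beta)$ small enough to make $n$ as large as Step 1 requires. Suppose that a score achieves success probability $0.9$ with at most $n$ rows. By ignoring rows, we may assume that it uses exactly $n$.

**Step 1: a random instance.** Independently for each stratum, draw $(\theta_w,\kappa_w)\sim\mu$. Independently of this, call the stratum *heavy* with probability $\omega=2n/k\le1/2$, and *light* otherwise.

- A heavy stratum has intensity $1$, and the competitor uses $\kappa^*(\theta_w)$ there.
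- A light stratum has intensity $\lambda=\beta n\varepsilon/k\le1$, and the competitor uses $\kappa_w$ there.

Let $\Lambda$ be the total intensity, and let $\nu_w$ be proportional to the intensities. Every such instance belongs to the required class.

The number of heavy strata is binomial with mean $2n$, and $k\lambda\le n/2$. For large $n$, Chebyshev's inequality shows that, with probability at least $0.95$,

$$
1.5n\le\Lambda\le3n,\qquad \sum_{w\text{ light}}\Delta_w\ge k\tau/4 .
$$

On this event, $\Delta(K)\ge\lambda k\tau/(12n)=\varepsilon$.

Draw a Poisson number $n_w$ of rows from each stratum, with mean equal to its intensity, and put all rows in random order. Apply the score to the first $n$ rows, or return zero if there are fewer. Given an instance in the event above, there are at least $n$ rows with probability at least $0.99$, and the first $n$ are then i.i.d. The ideal imputer therefore wins with probability greater than $0.8$.

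**Step 2: removing strata with $r$ or more rows.** Modify the experiment by letting the competitor use $\kappa^*(\theta_w)$ whenever $n_w\ge r$.

The *record* of a stratum consists of $n_w$, $\theta_w$, its observed rows and all their imputations. It omits the heavy or light label. Records are i.i.d. in both experiments, and the two laws agree on $\{n_w<r\}$.

Given $\theta_w$ and $n_w=j\ge r$, the original law is $(1-t_j)\mathsf P+t_j\mathsf P'$. Here $\mathsf P$ is the modified law, $\mathsf P'$ is the law in a light stratum, and $t_j=\mathbb P(\text{light}\mid n_w=j)$. The competitor makes at most $Nj$ binary choices, each with probabilities in $[1/4,3/4]$. Hence $d\mathsf P'/d\mathsf P\le3^{Nj}$. Moreover,

$$
\mathbb P(n_w=j)\,t_j^2\le\frac{(\lambda^j/j!)^2}{\omega e^{-1}/j!}.
$$

The $\chi^2$ divergence of the original record from the modified one is thus at most

$$
\frac e\omega\sum_{j\ge r}\frac{\lambda^{2j}3^{Nj}}{j!}\le\frac{e^{1+3^N}\lambda^{2r}}{\omega}.
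$$

The Kullback–Leibler divergence for all $k$ records is at most $k$ times this bound, which equals

$$
\tfrac12e^{1+3^N}\beta^{2r}(n/n_r)^{2r-1}.
$$

By Pinsker's inequality, we can choose $c_0$ so that the total variation distance is at most $0.1$. In the modified experiment, the ideal imputer then wins with probability greater than $0.7$.

**Step 3: the modified experiment.** Condition on the observed rows, their order, all labels and any shared seed. Condition also on $\theta_w$ in every stratum that is heavy or has $n_w\ge r$. The strata remain independent. In a stratum whose parameter has been revealed, the $J$ blocks are i.i.d.

Every other stratum is light and has at most $r-1$ rows. By Lemma 4.4, marginalized to that number of rows, its $J$ blocks have the same conditional law.

The imputations in such a stratum consist of at most $6N$ binary choices. Given $(\theta_w,\kappa_w)$, these are independent, with probabilities within $\eta$ of $1/2$. Hence any configuration of any $b$ of the choices has conditional probability between $(\frac12-\eta)^b$ and $(\frac12+\eta)^b$. For one block and the collection of the others, the ratio of the joint law to the product of the marginals therefore lies within $\xi$ of one. For centred functions $A$ of that block and $B$ of the others, it follows that

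$$
|\mathbb E[AB]|\le\xi\,\mathbb E|A|\,\mathbb E|B| .
$$

Their maximal correlation is thus at most $\xi$.

By Witsenhausen's theorem, the same bound holds for the blocks of the whole data set, with any fresh seeds appended. These blocks are also identically distributed. Apply Lemma A.2 to the $J$ values of $s$. The ideal imputer wins with conditional probability at most $0.5+0.05+0.05=0.6$, contradicting Step 2.

**Comparisons.** Repeat Steps 1 and 2 with $r=2$ and the measure $\mu$ of Section A.3, presenting the imputers in random order. These instances are MCAR. The modified experiment is invariant under swapping the two imputers, so every comparison succeeds with probability at most $1/2$. This again contradicts Step 2. ∎
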